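# On the largest overcount by the *model-free* pair correlation fit for Neyman–Scott clusters of arbitrary shape

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of molecules in a protein cluster is often estimated by fitting an exponential to the Pair Correlation Function (PCF). This fit is meant for clusters of unknown shape, yet its bias has been calculated only for a few known shapes. Here we ask how large the bias can be over all shapes. We consider planar Neyman–Scott processes, in which the molecules of a cluster are placed independently, and an unweighted least squares fit to the exact PCF over all distances, with finite squared error. We prove that the ratio of the fitted count to the true count, the mean number of cluster-mates of a molecule, takes exactly the values in $(0,\Lambda]$, where $\Lambda=1.523\ldots$ The bound covers anisotropic clusters, multimodal clusters and mixtures. It is attained by exactly one shape, up to position and scale, which we characterize by a one-dimensional integral equation. If the fitting range is finite but spans at least four fitted correlation lengths, the ratio is below $1.535$. Without independence inside the clusters, the sharp bound for the full range rises to $4/\sqrt e=2.426\ldots$ The fit therefore gives a shape-independent lower bound on the true count, but no upper bound.

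## Introduction

Localization microscopy turns an image of a membrane into a point pattern, and the number of molecules per cluster is among the main quantities extracted from it. In pair correlation analysis (1–3), the PCF is fitted by $1+a\exp(-r/d)$ and the count is read from the integral of the fitted curve. No cluster has to be segmented and no shape has to be specified.

Real clusters need not have an exponential PCF, so this count is biased. Shivanandan, Unnikrishnan and Radenovic (4, 5) calculated the ratio $l$ of fitted to true count for five models. They obtained $1.48$ for Gaussian clusters, again $1.48$ for disks, $0.85$ for Cauchy clusters, $1$ for variance-gamma clusters and $0.59$ for an Ising-type PCF. They also suggested taking the worst case over a list of candidate models. Later work has examined instabilities in fitting cluster models (6), but we know of no bound on this bias that holds for all shapes.

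A list of candidates cannot protect a user who does not know the shape. Two very different shapes give the same largest entry, $1.48$. Is that number close to a ceiling, or could rings, rods or mixtures be overcounted far more severely?

In this work, we show that for planar Neyman–Scott processes, fitted over all distances, the ceiling is $\Lambda=1.523\ldots$, and we identify the only shape that reaches it. We also determine the full range of the bias, treat finite fitting ranges, and show what changes without independence.

The proof rewrites the count as an interaction energy of the cluster shape and decomposes this energy over one-dimensional projections. Such decompositions go back to turning bands (7), and Carrillo and Shu used them for Riesz energies (8). The projected problem resembles the one solved by Burger, Di Francesco and Franek (9), whose positive-eigenfunction argument we adapt. Their theorem requires a positive, decreasing kernel, and ours is neither. A differential inequality for the kernel takes the place of monotonicity.

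## Materials and Methods

### Background definitions

Cluster centers form a planar Poisson process of intensity $\kappa$. Each center independently draws a pair $(S,f)$ from a fixed law. Here $S$ is a nonnegative integer with $0<\mathsf E[S(S-1)]<\infty$, and the *shape* $f$ is a probability measure on $\mathbb R^2$. The center receives $S$ molecules at independent displacements with law $f$. An independent Poisson background may be added. We call this a Neyman–Scott process and write $\rho$ for its total density. In the textbook case (10), $f$ is fixed.

Let $R$ be the distance between two independent points of one shape, the shape being chosen with weight $S(S-1)$. We assume that $R$ has a density $h$. Counting pairs gives the angularly averaged PCF

$$g(r)=1+\frac{N_t}{2\pi\rho}\frac{h(r)}r,\qquad N_t=\frac{\kappa\,\mathsf E[S(S-1)]}{\rho}. \tag{1}$$

The *true count* $N_t=\rho\int_0^\infty(g-1)2\pi r\,dr$ is the mean number of cluster-mates of a typical molecule. It equals $\mathsf E S$ when $S$ is Poisson and there is no background.

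### The exponential fit

Let $0<r_m\le\infty$, and assume throughout that $g-1\in L^2(0,r_m)$. As in (4), the squared error is

$$\mathcal E(a,d)=\int_0^{r_m}\big(g(r)-1-ae^{-r/d}\big)^2dr,\qquad a,d>0.$$

A *stationary fit* is a critical point of $\mathcal E$, and a *best fit* is a global minimizer. The fitted count and the bias ratio are

$$N_a=2\pi\rho ad^2,\qquad l=N_a/N_t.$$

Our upper bounds on $l$ remain valid if 1 is added to both counts.

For $r_m=\infty$, put $s=1/d$ and

$$F(s)=\mathsf E[e^{-sR}/R],\qquad G(s)=\sqrt s\,F(s). \tag{2}$$

Minimizing over $a$ shows that stationary fits correspond to critical points of $G$, best fits correspond to maximizers of $G$, and $l=2F(s)/s$. A best fit exists because $\sqrt s\,e^{-sr}$ tends weakly to zero in $L^2(0,\infty)$ as $s\to0$ or $s\to\infty$.

### A variational problem on the line

Define the even functions

$$\alpha(t)=\int_0^{\pi/2}\sin\theta\,e^{-|t|\sin\theta}d\theta,\qquad \beta(t)=(t\alpha(t))',\qquad q_c=\alpha+c\beta.$$

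They are Lipschitz, smooth on $[0,\infty)$, and $O(t^{-2})$ at infinity. For real $\xi\in L^2(\mathbb R)$, set

$$X(\xi)=\langle\beta*\xi,\xi\rangle,\qquad Y(\xi)=\pi\|\xi\|^2-\langle\alpha*\xi,\xi\rangle,$$

$$Q_c(\xi)=cX(\xi)-Y(\xi)=\langle q_c*\xi,\xi\rangle-\pi\|\xi\|^2.$$

Let $\mathcal P$ be the set of probability densities in $L^2(\mathbb R)$, and let $m_c=\sup_{\mathcal P}Q_c$. For $\lambda>0$, define

$$\Phi(\lambda)=\sup_{\mathcal P}\big[4X+\lambda(2X-Y)\big]=\lambda\,m_{2+4/\lambda}. \tag{3}$$

This function is finite and convex, hence continuous. Our constant is

$$\Lambda=\min_{2\le\lambda\le4}\Phi(\lambda).$$

### Analysis details

No simulations are used. The proofs need the values of a few explicit, rapidly convergent series. These are given in Supporting Material, with truncation bounds.

## Results

### The sharp bound on the count

**Theorem.** *We have $1.523<\Lambda<1.524$. There is a bounded, radially symmetric, compactly supported probability density $f_*$ such that the following hold for planar Neyman–Scott processes with $g-1\in L^2(0,\infty)$ and $r_m=\infty$.*

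1. *Every stationary fit has $l\le\Lambda$.*
2. *A stationary fit $(a,d)$ has $l=\Lambda$ if and only if almost every cluster with $S\ge2$ has as its shape a translate of $d^{-2}f_*(\cdot/d)$. Such a fit exists for the shape $f_*$ and is its unique best fit.*
3. *Every number in $(0,\Lambda]$ is the value of $l$ at the unique best fit for some fixed, bounded, radially symmetric, compactly supported shape.*

We give the argument here and prove the lemmas in the Appendix.

**The count as an interaction energy.** Take a stationary fit and measure lengths in units of $d$. Stationarity says that $h(r)/r-le^{-r}$ is orthogonal to both $e^{-r}$ and $re^{-r}$. For $r_m=\infty$, this reads

$$\mathsf E[e^{-R}/R]=l/2,\qquad \mathsf E[e^{-R}]=l/4. \tag{4}$$

Consequently, for every $\lambda$,

$$l=\mathsf E\,w_\lambda(R),\qquad w_\lambda(r)=e^{-r}\Big(4+2\lambda-\frac\lambda r\Big). \tag{5}$$

**Reduction to one dimension.** For a fixed shape, Lemma 1 shows that $\mathsf E\,w_\lambda(R)$ is the average of $4X+\lambda(2X-Y)$ over the projections of that shape onto lines through the origin. Averaging over shapes as well gives

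$$\mathsf E\,w_\lambda(R)\le\Phi(\lambda),\qquad\lambda>0. \tag{6}$$

Eqs. 5 and 6 prove part 1.

**The extremal cluster.** Lemmas 3 and 4 give the numerical bounds on $\Lambda$ and a minimizer $\lambda_*\in(2,4)$ of $\Phi$. At $\lambda_*$, the supremum in Eq. 3 is attained by a density $\phi_*$ that is unique up to translation. We can take it to be even and supported on $[-b,b]$, with $b<2$. It is strictly decreasing on $[0,b]$. With $c_*=2+4/\lambda_*$, it satisfies

$$\pi\phi_*=\big(q_{c_*}*\phi_*-\Lambda/\lambda_*\big)_+,\qquad Y(\phi_*)=2X(\phi_*)=\Lambda/2. \tag{7}$$

Define $f_*$ by Abel inversion:

$$f_*(x)=-\frac1\pi\int_{|x|}^{b}\frac{\phi_*'(t)}{\sqrt{t^2-|x|^2}}\,dt\quad\text{for }|x|<b, \tag{8}$$

and $f_*=0$ elsewhere. This function is nonnegative because $\phi_*$ decreases. It is bounded because $|\phi_*'(t)|\le C|t|$, by Lemma 3. Fubini's theorem and $\int_{-u}^u(u^2-y^2)^{-1/2}dy=\pi$ show that every projection of $f_*$ is $\phi_*$. By Lemma 1 and Eq. 7, the shape $f_*$ therefore satisfies Eq. 4 with $d=1$ and $l=\Lambda$. Lemma 5 shows that this stationary fit is its unique best fit.

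**Equality.** Suppose $l=\Lambda$, with $d=1$. Then Eq. 6 is an equality at $\lambda_*$. For almost every shape $f$ under the weight $S(S-1)$, almost every projection is thus a translate of $\phi_*$. Two such projections show that $f$ has compact support. After $f$ is centered at its mean, almost every projection equals $\phi_*$. Hence $\hat f=\hat f_*$, which completes part 2. Part 3 is Lemma 6. ∎

### Finite fitting range

**Corollary.** *For a planar Neyman–Scott process with $r_m<\infty$ and $g-1\in L^2(0,r_m)$, every stationary fit with $T=r_m/d\ge1$ satisfies*

$$l<\frac{1.524}{1-(1+5T)e^{-2T}}.$$

*In particular, $l<1.59$ if $T\ge3$, and $l<1.535$ if $T\ge4$.*

*Proof.* With $d=1$, the orthogonality relations become

$$\mathsf E[e^{-R}/R;\,R\le T]=\tfrac l2\big(1-e^{-2T}\big),\qquad \mathsf E[e^{-R};\,R\le T]=\tfrac l4\big(1-(1+2T)e^{-2T}\big).$$

Since $w_\lambda>0$ on $[1,\infty)$, Eq. 6 gives

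$$l\big[1-(1+(2+\lambda)T)e^{-2T}\big]=\mathsf E[w_\lambda(R);\,R\le T]\le\Phi(\lambda).$$

Take $\lambda=400/153<3$, for which $\Phi(\lambda)<1.524$ (Supporting Material, Section 3). Finally, $(1+5T)e^{-2T}<1$ for $T\ge1$. ∎

### Undercounting of elongated clusters

Arbitrarily severe undercounting occurs even for convex clusters. Let $f$ be uniform on a $1\times L$ rectangle, with $L\ge1$ and $r_m=\infty$. Writing $r=\sqrt{x^2+y^2}$, the function in Eq. 2 satisfies

$$LF_L(s)=\iint(1-|x|)_+\,(1-|y|/L)_+\,\frac{e^{-sr}}r\,dx\,dy.$$

Since $e^{-sr}\le(sr)^{-1/4}$, we have $F_1(s)\le LF_L(s)\le Cs^{-1/4}$ for an absolute constant $C$. At a best fit,

$$Cs^{1/4}\ge LG_L(s)\ge LG_L(1)\ge F_1(1).$$

Thus $s$ is bounded below, and $l=2F_L(s)/s=O(1/L)$.

### PCFs outside the Neyman–Scott class

Eq. 5 needs only that $h$ in Eq. 1 is a probability density. This gives two further sharp bounds for $r_m=\infty$.

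**Dependent positions.** The function $w_1(r)=e^{-r}(6-1/r)$ is largest at $r=1/2$. Hence $l\le4/\sqrt e$ for every $h$. Nearly rigid dimers approach this value. Indeed, if $R$ is uniform on $[r_0,r_0+\varepsilon]$, stationarity forces $d/2$ into that interval, so $l=4\mathsf E e^{-R/d}\to4/\sqrt e$ as $\varepsilon\to0$.

**Completely monotone correlations.** Suppose $g-1$ is a mixture of decaying exponentials, as the Ising form $r^{-1/4}e^{-r/\xi}$ is. Then $h$ is a mixture of the densities $u^2re^{-ur}$. For each of these,

$$\mathsf E\,w_4(R)=\frac{4u^2(2-u)}{(1+u)^2}=1-\frac{(u-1)^2(4u+1)}{(1+u)^2}.$$

Thus $l\le1$, with equality only for a single exponential.

## Discussion

For planar Neyman–Scott clusters fitted over all distances, the true count always exceeds $0.656\,N_a$. The Gaussian and disk values reported in (4) lie only about 3% below the largest possible overcount. In the other direction, the moderate undercounts found there do not extend to other shapes: $N_t/N_a$ is unbounded even for rectangles.

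The gap between $\Lambda$ and $4/\sqrt e$ has a physical meaning. If the true count is known from a separate measurement, an exact ratio above $1.524$ rules out every Neyman–Scott process at once, whatever its shapes. Rigid oligomers are one mechanism that can produce such a ratio.

Independent, identically distributed localization errors only change the shape, so the theorem covers them. It does not cover weighted fits, fitted curves with additional blinking or point-spread terms, or the sampling error of an empirical PCF. We have characterized $\Lambda$ and $f_*$ exactly, but have no closed form for either.

## Appendix

We write $\hat\xi(k)=\int e^{-ikx}\xi(x)\,dx$, and put $\xi_0(x)=x\,1_{[-2,2]}(x)$. The three sections of Supporting Material establish the following.

- **(N1)** $\beta'(2)<0$ and $Q_3(\xi_0)>0$.
- **(N2)** $\Phi(2)>1.53$, $\Phi(4)>1.53$, and $\Phi>1.523$ on $[2,4]$.
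- **(N3)** $\Phi(400/153)<1.524$.

The first two rely at most on Lemma 1, and the third on Lemmas 1–3.

**Lemma 1.** *For real $\xi\in L^2(\mathbb R)$,*

$$X(\xi)=\int_0^\infty\frac{k|\hat\xi(k)|^2}{(1+k^2)^{3/2}}dk,\qquad Y(\xi)=\int_0^\infty\frac{k|\hat\xi(k)|^2}{(1+k^2)^{1/2}}dk. \tag{9}$$

*Use these formulas to extend $X$ and $Y$ to probability measures on the line. Then $Y=\infty$ outside $\mathcal P$. If a fixed planar shape has projection $\phi_\theta$ in direction $\theta$, then*

$$\mathsf E e^{-R}=\frac1{2\pi}\int_0^{2\pi}X(\phi_\theta)\,d\theta,\qquad F(s)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\infty\frac{k|\hat\phi_\theta(k)|^2}{\sqrt{s^2+k^2}}\,dk\,d\theta. \tag{10}$$

*In particular, $\mathsf E[e^{-R}/R]$ is the average of $Y(\phi_\theta)$.*

*Proof.* Direct integration gives

$$\hat\alpha(k)=\int_0^{\pi/2}\frac{2\sin^2\theta}{\sin^2\theta+k^2}d\theta=\pi\Big(1-\frac{|k|}{\sqrt{1+k^2}}\Big),\qquad \hat\beta(k)=-k\hat\alpha'(k)=\frac{\pi|k|}{(1+k^2)^{3/2}}. \tag{11}$$

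Plancherel's theorem gives Eq. 9 and the claim about $Y=\infty$.

The planar Fourier transforms of $e^{-|x|}$ and $e^{-s|x|}/|x|$ are $2\pi(1+|k|^2)^{-3/2}$ and $2\pi(s^2+|k|^2)^{-1/2}$. Both kernels are positive mixtures of Gaussians. By Tonelli's theorem, Parseval's formula for their energies therefore holds for every probability measure, with $\infty$ allowed. Polar coordinates give Eq. 10, since $\hat\phi_\theta$ is the restriction of $\hat f$ to a line. □

**Lemma 2.** *Let $c\ge3$ and $q=q_c$. Then*

*(a) $q+q'<0$ on $(0,\infty)$;*

*(b) $q(x-y)>q(x+y)$ for $x,y\in(0,2]$.*

*Proof.* For $t>0$, write $\alpha(t)=\int_0^1e^{-tu}n(u)\,du$, where $n(u)=u(1-u^2)^{-1/2}$. Then

$$\alpha+\alpha'=\int_0^1(1-u)\,n\,e^{-tu}du,$$

$$\beta+\beta'=\int_0^1\big[1-2u-tu(1-u)\big]n\,e^{-tu}du=-\int_0^1u(1-u)\,n'\,e^{-tu}du.$$

The last step is an integration by parts, with $u(1-u)n$ vanishing at both ends. Since $n'=(1-u^2)^{-3/2}$,

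$$p(t):=-(q+q')(t)=\int_0^1\frac{u(1-u)(c-1+u^2)}{(1-u^2)^{3/2}}\,e^{-tu}du.$$

Thus $p>0$, $p'<0$ and $p''>0$. This proves (a).

Next, $(e^tq')'=-e^tp'>0$, while $q'(2)<0$ by (N1) and $\alpha'<0$. Hence $q'<0$ on $(0,2]$. Fix $x\in(0,2]$ and set $D(y)=q(x-y)-q(x+y)$ for $0\le y\le x$. The function $q''-q=p-p'$ is decreasing, so $D''-D\ge0$. As $D(0)=0$,

$$D(y)=-2q'(x)\sinh y+\int_0^y\sinh(y-t)\,(D''-D)(t)\,dt>0$$

for $0<y\le x$. Symmetry in $x$ and $y$ gives (b). □

**Lemma 3.** *For $c\ge3$, the functional $Q_c$ has a maximizer $\phi_c$ in $\mathcal P$, unique up to translation. When centered, it is even, supported on $[-b,b]$ for some $b<2$, and strictly decreasing on $[0,b]$. It satisfies*

$$\pi\phi_c=(q_c*\phi_c-m_c)_+,\qquad Q_c(\phi_c')=0,$$

*and $|\phi_c'(x)|\le C|x|$ on $(-b,b)$. Moreover,*

$$Q_c(\xi)\le0\quad\text{for all }\xi\in L^2(-b,b)\text{ with }\textstyle\int\xi=0. \tag{12}$$

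*Proof.* We drop the subscript $c$. Since $X\ge0$, (N1) and (N2) give $Q(\xi_0)>0$ and $m\ge m_3>0$.

*Existence.* We use the splitting argument of Lions (11). A maximizing sequence $\phi_n$ is bounded in $L^2$, because $q$ is bounded. After translation we may assume $q*\phi_n(0)\ge m/2$. A subsequence then converges weakly to some $\phi\ge0$ of mass $\vartheta\in(0,1]$.

Choose $L_n\to\infty$ so slowly that $\psi_n=\phi_n1_{[-L_n,L_n]}$ has mass tending to $\vartheta$. The sequence $\psi_n$ is tight. Its interaction with $\phi_n-\psi_n$ therefore tends to zero, since $q$ vanishes at infinity. Tightness and weak lower semicontinuity of the norm also give $\limsup Q(\psi_n)\le Q(\phi)$. By homogeneity,

$$m\le Q(\phi)+(1-\vartheta)^2m\le\big[\vartheta^2+(1-\vartheta)^2\big]m.$$

Hence $\vartheta=1$ and $Q(\phi)=m$.

*First variation.* Let $\phi$ be any maximizer. Varying toward other elements of $\mathcal P$ gives $q*\phi-\pi\phi\le m$ almost everywhere, with equality where $\phi>0$. Thus $\pi\phi=(q*\phi-m)_+$. In particular, $\phi$ has compact support and Lipschitz constant at most $\|q'\|_\infty/\pi$.

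*Connected support.* Suppose $\phi$ vanishes at a point with mass on both sides. Split it there into a left part $\phi_1$ and a right part $\phi_2$, and define the $C^1$ function

$$J(t)=\iint q(y-x+t)\,\phi_1(x)\phi_2(y)\,dx\,dy.$$

Translating $\phi_2$ by $t$ changes $Q$ by

$$2\big(J(t)-J(0)\big)-2\pi\int\phi_1(x)\phi_2(x-t)\,dx.$$

For $t\ge0$ the last integral vanishes, so letting $t\to\infty$ gives $J(0)\ge0$. Lemma 2(a) gives $J(0)+J'(0)<0$, and hence $J'(0)<0$. For small $t<0$ the last integral is $O(|t|^3)$, by the Lipschitz bound. Such a translation increases $Q$, a contradiction.

We may thus assume $\{\phi>0\}=(-b,b)$. The second variation gives Eq. 12 for bounded $\xi$ with compact support in $(-b,b)$, and then for all $\xi$ by density. Since $Q(\xi_0)>0$, we must have $b<2$.

*Symmetry and uniqueness.* On odd functions supported in $[-b,b]$, convolution with $q$ acts as the operator on $L^2(0,b)$ with kernel $q(x-y)-q(x+y)$. This kernel is continuous and symmetric, and it is positive on $(0,b]^2$ by Lemma 2(b). Jentzsch's theorem (12) states that such an operator has a simple, positive largest eigenvalue $\tau(b)$, with an eigenfunction positive on $(0,b]$. Eq. 12 gives $\tau(b)\le\pi$. Also, $\tau$ is strictly increasing on $(0,2]$, because a top eigenfunction extended by zero cannot be a top eigenfunction on a longer interval.

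The odd part $\phi_o$ of $\phi$ satisfies $q*\phi_o=\pi\phi_o$ on $[-b,b]$. If it were nonzero, it would be a top eigenfunction, contradicting $\phi_o(b)=0$. So $\phi$ is even.

Its derivative is a nonzero odd solution of $q*\phi'=\pi\phi'$ on $(-b,b)$. Therefore $\tau(b)=\pi$, which determines $b$, and $-\phi'$ is a positive multiple of the top eigenfunction. Unit mass fixes the multiple. The same equation gives $Q(\phi')=0$ and shows that $\phi'$ is Lipschitz on $(-b,b)$, with $\phi'(0)=0$. □

**Lemma 4.** *We have $1.523<\Lambda<1.524$. The minimum defining $\Lambda$ is attained at some $\lambda_*\in(2,4)$. With $c_*=2+4/\lambda_*$, the density $\phi_*=\phi_{c_*}$ satisfies Eq. 7.*

*Proof.* The first two statements follow from (N2) and (N3). It remains to prove that $\Delta=2X-Y$ vanishes at $\phi_*$.

Let $\lambda_n\to\lambda_*$ in $(2,4)$, and let $\phi_n$ be the corresponding centered maximizers. They are uniformly Lipschitz and supported in $[-2,2]$. Every uniform limit point is a centered maximizer at $\lambda_*$, so $\phi_n\to\phi_*$ by uniqueness. From Eq. 3,

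$$0\le\Phi(\lambda_n)-\Phi(\lambda_*)\le(\lambda_n-\lambda_*)\,\Delta(\phi_n).$$

Approaching $\lambda_*$ from each side gives $\Delta(\phi_*)=0$, and hence $\Lambda=4X(\phi_*)$. □

**Lemma 5.** *For the shape $f_*$, the function $G$ has its unique global maximum at $s=1$, and $G''(1)<0$.*

*Proof.* Put $X_*=\Lambda/4$. Eq. 7 and Lemma 1 give $\mathsf E e^{-R}=X_*$, $G(1)=2X_*$ and $G'(1)=0$.

*The range $s<1$.* A critical point here would be a stationary fit with $l=4\mathsf E e^{-sR}>\Lambda$, contradicting part 1 of the theorem. Since $G(0+)=0$, the function $G$ is strictly increasing on $(0,1)$.

*The range $1<s\le3$.* Jensen's inequality and $X_*>1/e$ give

$$-F'(s)=\mathsf E e^{-sR}\ge X_*^{\,s}\ge X_*e^{1-s}.$$

Integrating from 1 yields

$$G(s)\le X_*\sqrt s\,(1+e^{1-s}). \tag{13}$$

The function $u(s)=2s^{-1/2}-1-e^{1-s}$ has $u(1)=0$ and $u(3)>0$. Its derivative has the sign of the concave function $\tfrac32\log s-(s-1)$, so $u$ first increases and then decreases. Thus $u>0$ on $(1,3]$, and $G(s)<2X_*$ there. The right side of Eq. 13 is $X_*[2-(s-1)^2/4+O((s-1)^3)]$, so $G''(1)<0$.

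*The range $s>3$.* Consider the probability measure

$$d\nu=X_*^{-1}\,k\,(1+k^2)^{-3/2}\,|\hat\phi_*(k)|^2\,dk\quad\text{on }(0,\infty).$$

The relation $Y=2X$ gives $\int(1+k^2)\,d\nu=2$. The relation $Q_{c_*}(\phi_*')=0$ gives $\int k^2(1+k^2)\,d\nu=c_*\int k^2d\nu=c_*$. Hence $\int(1+k^2)^2d\nu=2+c_*<6$. By Eq. 10 and the Cauchy–Schwarz inequality,

$$G(s)\le\frac{X_*}{\sqrt s}\int(1+k^2)^{3/2}d\nu\le X_*\sqrt{12/s}<2X_*.\qquad\square$$

**Lemma 6.** *Part 3 of the theorem holds.*

*Proof.* Add a wide halo to the extremal shape:

$$f=\varepsilon f_*+(1-\varepsilon)L^{-2}f_*(\cdot/L),\qquad 0<\varepsilon_0\le\varepsilon\le1,\quad L\ge1.$$

Pairs involving the halo contribute to $h(r)/r$ a term of size $O(L^{-2})$, supported in $[0,4L]$. Its $L^2$ norm is $O(L^{-3/2})$. By the Cauchy–Schwarz inequality, $\varepsilon^{-2}G$ therefore converges to the function of Lemma 5 as $L\to\infty$. The convergence is uniform on $(0,\infty)$, holds in $C^2$ near $s=1$, and is uniform in $\varepsilon$.

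The limit vanishes at both ends and has a unique, nondegenerate maximum. For large fixed $L$, the best fit is thus unique and continuous in $\varepsilon$. Its ratio $l=2F(s)/s$ equals $\Lambda$ at $\varepsilon=1$, and tends to $\varepsilon_0^2\Lambda$ at $\varepsilon=\varepsilon_0$ as $L\to\infty$. Since $\varepsilon_0$ is arbitrary, the intermediate value theorem finishes the proof. □

## Supporting Material

Let $W_n=\int_0^{\pi/2}\sin^n\theta\,d\theta$, so that $W_1=1$, $W_2=\pi/4$ and $W_{n+2}=\frac{n+1}{n+2}W_n$. Expanding the exponential in $\alpha$ gives

$$q_c(t)=\sum_{n\ge0}\gamma_n\frac{(-|t|)^n}{n!},\qquad\gamma_n=\big(1+c(n+1)\big)W_{n+1}.$$

### 1 Two sign conditions (N1)

We have

$$\beta'(2)=\sum_{n\ge1}(-1)^n(n+1)W_{n+1}\frac{2^{n-1}}{(n-1)!}.$$

For $c=3$, termwise integration gives

$$\frac{\langle q_3*\xi_0,\xi_0\rangle}{\|\xi_0\|^2}=\sum_{n\ge1}(-1)^{n+1}(3n+4)W_{n+1}\frac{6n\,4^{n+1}}{(n+2)!\,(n+4)}.$$

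Both series alternate, with terms decreasing in size from $n=3$ onward. Ten terms of the first give the upper bound $-0.069\ldots<0$. Twelve terms of the second give the lower bound $3.25\ldots>\pi$. This proves (N1).

### 2 Lower bounds from parabolic clusters (N2)

The shape $\frac2\pi(1-|x|^2)_+$ is the planar projection of the uniform law on the unit ball of $\mathbb R^4$. Its pair distance is distributed as $R_4\sqrt U$, where $R_4$ is the pair distance in that ball and $U$ is an independent uniform variable on $[0,1]$. The classical law of $R_4$ (13) has moments

$$\mathsf E R_4^n=\frac{2^{n+7}\,\Gamma((n+5)/2)}{\sqrt\pi\,(n+4)\,\Gamma(5+n/2)},\qquad n\ge-1.$$

The moments $M_n$ of the planar pair distance therefore satisfy

$$M_{-1}=\frac{2048}{315\pi},\qquad M_0=1,\qquad M_{n+2}=\frac{4(n+2)(n+5)}{(n+6)(n+10)}M_n.$$

Dilate the shape to radius $r_0$. By Lemma 1, its projection has

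$$X=\sum_{n\ge0}\frac{(-r_0)^nM_n}{n!},\qquad Y=\sum_{n\ge0}\frac{(-1)^nr_0^{\,n-1}M_{n-1}}{n!}.$$

By Taylor's theorem, each truncation error is at most the first omitted term. Summing through $n=15$ gives the following values, each within $10^{-5}$.

| $r_0$ | $X$ | $Y$ |
|---|---|---|
| 1.35 | 0.412465 | 0.880856 |
| 1.489 | 0.380815 | 0.761626 |
| 1.75 | 0.329493 | 0.595187 |

The first row gives $\Phi(2)\ge8X-2Y>1.53$, and the third gives $\Phi(4)\ge12X-4Y>1.57$. In the second row, $4X>1.5232$ and $2X-Y>-3\cdot10^{-5}$. Hence $\Phi>1.523$ on $[2,4]$, which proves (N2).

### 3 Upper bound from a polynomial certificate (N3)

Take $\lambda=400/153$, so that $c=3.53$, and let $b_0=1.47$.

**A bound from any trial density.** Let $\psi\in\mathcal P$ be even and supported in $[-b_0,b_0]$. We claim that $\xi=\phi_c-\psi$ satisfies $Q_c(\xi)\le0$. This is concavity on a restricted support, an idea also used in (14).

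If the half-width $b$ of $\phi_c$ is at least $b_0$, the claim is Eq. 12. Otherwise $\xi=\eta'$, where $\eta$ is odd, supported in $[-b_0,b_0]$, and zero at $0$ and $\pm b_0$. Wirtinger's inequality gives $\|\eta\|\le(b_0/\pi)\|\xi\|$. Eq. 11 gives $k^2\hat q_c(k)\le\pi(c+\frac12)$. Therefore

$$\langle q_c*\xi,\xi\rangle\le\pi\big(c+\tfrac12\big)\frac{b_0^2}{\pi^2}\|\xi\|^2\le0.89\,\pi\|\xi\|^2,$$

and the claim follows. Expanding $Q_c(\phi_c-\psi)\le0$ gives

$$m_c\le2\sup\,(q_c*\psi-\pi\psi)-Q_c(\psi). \tag{S1}$$

**The trial density.** Put $z=(x/b_0)^2$. For $|x|\le b_0$, let

$$P(x)=\sum_{i=0}^4p_iz^i=1-1.5932z+0.71z^2-0.1295z^3+0.0127z^4,$$

and let $P=0$ elsewhere. The factorization $P=(1-z)(1-0.5932z+0.1168z^2-0.0127z^3)$ shows that $P$ is continuous and $0\le P\le1$. Define

$$\sigma_n=\sum_{i=0}^4\frac{p_i}{n+2i+1},\qquad e_n=\frac{b_0^n}{n!}.$$

The mass of $P$ is $Z=2b_0\sigma_0>1.7459$. We take $\psi=P/Z$ and set $V=q_c*P-\pi P$.

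**Expansion of $V$.** On $[-b_0,b_0]$, $V$ agrees with an even entire function $\sum_jv_jz^j$. Repeated use of

$$\frac{d^2}{dx^2}\int u(|x-y|)P(y)\,dy=2u'(0)P(x)+\int u''(|x-y|)P(y)\,dy$$

gives $v_j=A_j-B_j-\pi p_j$, where $p_j=0$ for $j>4$ and

$$A_j=2b_0e_{2j}\sum_{n\ge0}(-1)^n\gamma_{n+2j}\,e_n\sigma_n,\qquad B_j=2e_{2j}\sum_{i<j}\gamma_{2j-2i-1}\frac{p_i}{e_{2i}}.$$

Since $\gamma_n\le5(n+1)$ and $0\le\sigma_n\le1/(n+1)$, the $n$th term of the infinite sum is at most $5(2j+1)e_n$ in size. Stopping at $n=15$ changes each $A_j$ by less than $10^{-8}$. The entries below are accurate to $2\cdot10^{-6}$.

| $j$ | $A_j$ | $B_j$ | $v_j$ |
|---|---|---|---|
| 0 | 4.159165 | 0 | 1.017572 |
| 1 | 8.673873 | 13.679165 | −0.000107 |
| 2 | 2.064051 | −0.166574 | 0.000094 |
| 3 | 0.177674 | 0.584541 | −0.000030 |
| 4 | 0.007817 | −0.031895 | −0.000187 |
| 5 | 0.000208 | 0.002639 | −0.002430 |
| 6 | 0.000004 | 0.000063 | −0.000060 |
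| 7 | 0.000000 | 0.000001 | −0.000001 |

The same estimates, with $\sum_i|p_i|/e_{2i}<39$, give $|v_j|\le1000\,j\,e_{2j}$ for $j\ge8$. These coefficients total less than $10^{-6}$. Hence, for $0\le z\le1$,

$$1.01755-10^{-6}\big(107z+217z^3+2491z^5\big)\le V\le1.0176.$$

For $x>b_0$, Lemma 2(a) shows that $e^xV(x)$ is decreasing. As $V$ is even and $V(b_0)>0$, the bound $V\le1.0176$ holds on the whole line.

**Conclusion.** Under $\psi$, the mean of $z^j$ is $\sigma_{2j}/\sigma_0$. For $j=1,3,5$ these means are below $0.174$, $0.036$ and $0.015$. Thus $ZQ_c(\psi)=\int V\psi>1.01748$, and Eq. S1 gives

$$\Phi\Big(\frac{400}{153}\Big)\le\frac{400}{153}\cdot\frac{2(1.0176)-1.01748}{1.7459}<1.524.$$

This proves (N3).
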